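# Image denoising: the price of pointwise adaptation for separated grey levels

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G08; Secondary 62C20, 62H35.

*Key words and phrases.* Pointwise estimation, data-driven window, contrast, deconvolution, minimax rate.

**Abstract.** We estimate one value of a piecewise constant image from $n$ observations with Gaussian noise of known level $\sigma$. The design is arbitrary. The family of windows has polynomial size, any two windows share $K$ design points, and the image equals the target value on at least one window. The grey levels are at least $\Delta$ apart, where $\Delta$ is known and exceeds a fixed multiple of $\sigma\sqrt{\log n/K}$. Let $N^*$ be the size of the largest homogeneous window. For bounded $\sigma/\Delta$ we attain the squared risk $O(\sigma^2/N^*+n^{-2})$. This removes both the logarithmic factor and the condition on the edge from Spokoiny's theorem. Moreover, $N^*$ can be replaced by a larger quantity to which inhomogeneous windows also contribute. For general $\sigma/\Delta$ and $n^{-1/2}\le\sigma\le1$, we find the minimax risk for the least favourable family of windows, up to constant factors and a constant in one exponent.

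## 1. Introduction

A piecewise constant image is naturally estimated at a point $x^0$ by averaging over a window on which the image is constant. If the largest such window holds $N^*$ observations, its mean has squared risk $\sigma^2/N^*$. This window is unknown, and we ask how much is lost by not knowing it.

The usual loss is a logarithmic factor. It is unavoidable for smoothness classes, see Lepski (1990), and it is present in the pointwise oracle bounds of Goldenshluger and Lepski (2008) and Spokoiny and Vial (2009). For images, Theorem 3.1 of Spokoiny's preprint [S] states the bound

$$C\,\frac{\sigma^2\log n}{\epsilon N^*}\tag{1.1}$$

for a general design and a general family of windows. It assumes that the windows overlap, that the contrast is sufficient, and that the edge satisfies a condition $(U.3)$ with constant $\epsilon$. Polzehl and Spokoiny (2003) obtain near-optimal rates for large regions with smooth edges on a grid. Pointwise bounds for total variation denoising are given by Chatterjee (2024) on the line and by Zhang (2026) for rectangular partitions. Parametric rates are familiar in special geometries, such as step functions with long segments. We know of no such result for a general family of windows.

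Our model is

$$Y_i=f_i+\xi_i,\qquad f_i=f(X_i),\qquad i=1,\dots,n,\tag{1.2}$$

with $n\ge2$ fixed points $X_i\in[0,1]^d$ and independent $\mathcal N(0,\sigma^2)$ errors, $\sigma$ being known. The target is $a=f(x^0)$, and $|a|\le1$. For a fixed $r\ge1$, the squared risk of an estimator $\tilde f$ is

$$\mathcal R_f(\tilde f)=\big(\boldsymbol E_f|\tilde f-a|^r\big)^{2/r}.$$

Let $\Delta$ be a lower bound for the gaps between grey levels, and put $\kappa=\sigma/\Delta$. Under the assumptions listed in the abstract, and without $(U.3)$, we prove the following, up to an additive term $Cn^{-2}$.

- The bound (1.1) can be replaced by $C\sigma^2e^{C\kappa^2}/\bar N$, where $\bar N\ge N^*$ is defined in (2.1). It can happen that $\bar N\asymp n$ while $N^*\asymp\log n$. For large $\bar N$, the best constant in the exponent is $4\pi^2$.
- In terms of $N^*$, the minimax risk for the least favourable family lies between $c\sigma^2\psi_c(N^*)$ and $C\sigma^2\psi_C(N^*)$, where

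$$\psi_b(N)=\min\Big\{\frac{e^{b\kappa^2}}{N},\ \frac{(1+\kappa^2)\log n}{N},\ \frac{\log n}{K}\Big\}.\tag{1.3}$$

The idea is to use multiple testing only to decide which grey level is present at $x^0$. The value of that level is then estimated as an atom of the histogram of the image over a window. Other levels in the window produce other atoms and no bias, so homogeneity need not be certified.

Several tools are borrowed. Intersecting confidence intervals is due to Goldenshluger and Nemirovski (1997). Splitting Gaussian noise by randomization is used in Nemirovski (2000). Fourier recovery of separated atoms, and its application to Gaussian mixtures at a cost exponential in $\kappa^2$, appear in Moitra (2015) and Qiao et al. (2022).

Section 2 describes the estimators and Section 3 bounds their risks. Section 4 illustrates the result on a grid. Section 5 states the lower bounds, which are proved in the Appendix.

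## 2. Estimation procedure

### 2.1. Windows and assumptions

We are given a family $\mathcal U$ of windows and a family $\mathcal V\supseteq\mathcal U$ of testing windows, with $\#\mathcal V\le n^\alpha$ for some $\alpha>0$. Put $\mathcal V(U)=\{V\in\mathcal V:V\subseteq U\}$. Let $N_V\ge1$ be the number of design points in $V$, and let $p_V$ be the fraction of them at which $f_i=a$. We call $V$ *pure* if $p_V=1$. As in [S], we require:

$(U.1)$ each $U\in\mathcal U$ contains $x^0$;

$(U.2)$ for all $U,U'\in\mathcal U$, some $V\in\mathcal V$ satisfies $V\subseteq U\cap U'$ and $N_V\ge K$.

We also assume that some $U\in\mathcal U$ is pure, since otherwise (1.1) says nothing. Define

$$N^*=\max\{N_U:U\in\mathcal U,\ p_U=1\},\qquad \bar N=\max_{V\in\mathcal V}p_V^2N_V.\tag{2.1}$$

Then $K\le N^*\le\bar N$. Set

$$\ell=(\alpha+r)\log n,\qquad s_V=\sigma\sqrt{2\ell/N_V},\qquad\tau=\sigma\sqrt{2\ell/K}.$$

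Our contrast condition is that, for a fixed $\mu\in(0,1]$,

$$\Delta\ge2(1+\mu)\tau.\tag{2.2}$$

The threshold in condition (3.3) of [S] corresponds to $\mu=\sqrt{r/(\alpha+r)}$. From (2.2),

$$\tau+\mu\Delta/4\le\Delta/2,\qquad K\ge8\kappa^2\ell.\tag{2.3}$$

These assumptions are in force throughout. We combine them with one of two separation conditions, which coincide for black-white images:

$(S)$ any two distinct values of $f$ differ by at least $\Delta$;

$(S_0)$ every value of $f$ other than $a$ differs from $a$ by at least $\Delta$.

Fix also a tuning parameter $\lambda\in(0,1]$. Unless stated otherwise, the positive constants $c,C$ depend only on $\alpha,r,\mu,\lambda$ and may change from line to line. Ties are broken by a fixed ordering, and final estimates are projected onto $[-1,1]$.

### 2.2. A pilot estimate

Let $\hat f_V$ and $\bar f_V$ be the means of $Y_i$ and of $f_i$ over $V$. Put

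$$I_U=\bigcap_{V\in\mathcal V(U)}[\hat f_V-s_V,\ \hat f_V+s_V],\qquad I=\bigcup_{U\in\mathcal U}I_U.$$

Let $\tilde a=(\min I+\max I)/2$, with $\tilde a=0$ if $I$ is empty. Define $J=\{x:|x-\tilde a|<\Delta/2\}$.

### 2.3. The main estimator

Generate independent $\mathcal N(0,\sigma^2)$ variables $\zeta_i$, and put $Y_i^+=Y_i+\zeta_i/\lambda$ and $Y_i^-=Y_i-\lambda\zeta_i$. The samples $Y^+$ and $Y^-$ are independent. Their noise variances are $\sigma_+^2=\sigma^2(1+\lambda^{-2})$ and $\sigma_-^2=\sigma^2(1+\lambda^2)$.

Let $\mathcal G$ be the set of finitely supported probability measures whose atoms are at least $\Delta$ apart. Write $\varphi_G(\omega)=\int e^{\mathrm i\omega x}dG(x)$ and

$$\Omega=\frac{2\pi+\lambda}{\Delta},\qquad\|h\|^2=\frac1{2\Omega}\int_{-\Omega}^{\Omega}|h(\omega)|^2d\omega,\qquad\rho(G,G')=\|\varphi_G-\varphi_{G'}\|.$$

Under $(S)$, the histogram $G_V=N_V^{-1}\sum_V\delta_{f_i}$ belongs to $\mathcal G$ and has mass $p_V$ at $a$. Each of

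$$\Phi_V^\pm(\omega)=e^{\sigma_\pm^2\omega^2/2}\,N_V^{-1}\sum_Ve^{\mathrm i\omega Y_i^\pm}$$

is unbiased for $\varphi_{G_V}(\omega)$. Put $B_\pm=\sigma_\pm\Omega\,e^{\sigma_\pm^2\Omega^2/2}$. Let $G_V^\pm$ minimize $\|\Phi_V^\pm-\varphi_G\|$ over $\mathcal G$ to within $B_\pm/\sqrt{N_V}$. For measurability, take the first such element of a fixed $\rho$-dense sequence.

With $C_0$ from Proposition 3.2 below, set

$$\eta=(3+2\sqrt{2\ell})B_+,\qquad z=4C_0\eta/\mu.$$

An atom of $G_V^+$ is *significant* if its mass exceeds $z/\sqrt{N_V}$. A measure in $\mathcal G$ has at most one atom in $J$. Let $q_V$ be the mass of the significant atom of $G_V^+$ in $J$, with $q_V=0$ if there is none.

If some $q_V$ is positive, let $\hat W$ maximize $q_V^2N_V$ over $\mathcal V$. Otherwise let $\hat W$ be a window $U_0\in\mathcal U$ with the fewest design points. The estimator $\hat f$ is the atom of $G^-_{\hat W}$ in $J$, or $\tilde a$ if there is no such atom. By Jensen's inequality, it can be replaced by the non-randomized estimator $\boldsymbol E(\hat f\mid Y)$.

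### 2.4. An estimator for low contrast

Accept $U\in\mathcal U$ if $I_U\ne\emptyset$ and

$$\sigma^{-2}\sum_U(Y_i-\hat f_U)^2\le N_U+2\sqrt{N_U\ell}+2\ell.\tag{2.4}$$

Let $\hat U$ be the accepted window with the most design points, and let $\check f$ be the midpoint of $I_{\hat U}$. If no window is accepted, put $\check f=0$. This is essentially the rule of [S] with an added variance test. It does not use $\Delta$.

## 3. Main results

We first check that the pilot estimate singles out the correct level.

**Proposition 3.1.** *Let $E_1$ be the event that $|\hat f_V-\bar f_V|\le s_V$ for all $V\in\mathcal V$. Then $\boldsymbol P(E_1^c)\le n^{-r}$. On $E_1$, we have $a\in I_U$ for every pure $U\in\mathcal U$, every point of $I$ is within $2\tau$ of $a$, and $|\tilde a-a|\le\tau$.*

*Proof.* Each inequality defining $E_1$ fails with probability at most $e^{-\ell}$, which gives the probability bound. Subwindows of a pure window have $\bar f_V=a$, so $a\in I_U$ for pure $U$. By $(U.2)$, any two sets $I_U,I_{U'}$ lie in a common interval of length at most $2\tau$. Hence $I$ contains $a$ and has diameter at most $2\tau$. □

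The next statement shows that one atom is determined stably, however many other atoms there are and however small their masses.

**Proposition 3.2.** *There is $C_0=C_0(\lambda)\ge1$ with the following property. Let $G,G'\in\mathcal G$ and $\rho=\rho(G,G')$. Let $x$ be an atom of $G$ with mass $p$, and let $x'$ be an atom of $G'$ nearest to $x$, with mass $p'$. Then*

$$p\min\{|x-x'|/\Delta,\,1\}\le C_0\rho,\qquad p\le C_0(p'+\rho).\tag{3.1}$$

*Proof.* By scaling and translation, let $\Delta=1$ and $x=0$. Put $T=\pi+\lambda/3$. The inequality of Ingham (1936) states that, for $T>\pi$ and every finite set $S\subset\mathbb R$ with gaps at least one,

$$\sum_{s\in S}|c_s|^2\le C(T)\int_{-T}^T\Big|\sum_{s\in S}c_se^{\mathrm i\omega s}\Big|^2d\omega.\tag{3.2}$$

Apply it to the support of $G$. The functional which extracts the coefficient $c_0$ has bounded norm. It is therefore represented by some $H\in L^2(-T,T)$ of norm at most $C$. The function $h(s)=\int_{-T}^TH(\omega)e^{\mathrm i\omega s}d\omega$ satisfies $|h|\le C$ and $h(0)=1$, and it vanishes at the other atoms of $G$.

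From now on, $s$ runs over the atoms of $G'$, and $c_s=h(s)G'(\{s\})$. Then

$$F(\omega):=p-\sum_sc_se^{\mathrm i\omega s}=\int_{-T}^TH(\omega')(\varphi_G-\varphi_{G'})(\omega+\omega')\,d\omega'.$$

By the Cauchy–Schwarz inequality, $|F(\omega)|\le C\rho$ for $|\omega|\le\Omega-T=T+\lambda/3$.

We remove the constant term by differencing, a device going back to Haraux (1989). For $|\theta|\le\lambda/3$, inequality (3.2) applied to $F(\omega+\theta)-F(\omega)$ gives $\sum_s|c_s|^2|e^{\mathrm i\theta s}-1|^2\le C\rho^2$. Averaging over $\theta$ yields

$$\sum_s|c_s|^2\min\{s^2,1\}\le C\rho^2.\tag{3.3}$$

Averaging $F$ over $[-1,1]$ gives

$$\Big|p-\sum_sc_s\frac{\sin s}{s}\Big|\le C\rho.$$

Every atom $s\ne x'$ has $|s|\ge1/2$, so $\sum_{s\ne x'}s^{-2}\le C$. By (3.3) and Cauchy–Schwarz, these atoms contribute at most $C\rho$ to the last sum. Thus $p\le|c_{x'}|+C\rho$. Now (3.3) gives the first assertion, and $|c_{x'}|\le Cp'$ gives the second. □

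We also need the accuracy of the fitted histograms.

**Proposition 3.3.** *Under $(S)$, for every fixed $V$ and every $u\ge0$,*

$$\boldsymbol P\Big(\rho(G_V^\pm,G_V)>(3+2u)B_\pm/\sqrt{N_V}\Big)\le e^{-u^2/2}.$$

*Proof.* Put $Z=\|\Phi_V^\pm-\varphi_{G_V}\|$ and $\beta=B_\pm/\sqrt{N_V}$. For $|\omega|\le\Omega$, the variance of $\Phi_V^\pm(\omega)$ equals $(e^{\sigma_\pm^2\omega^2}-1)/N_V\le\beta^2$. Hence $\boldsymbol EZ\le\beta$.

Since $|e^{\mathrm i\omega y}-e^{\mathrm i\omega y'}|\le\Omega|y-y'|$, the variable $Z$ is a $\beta$-Lipschitz function of the standardized noise vector. Gaussian concentration gives $\boldsymbol P(Z>(1+u)\beta)\le e^{-u^2/2}$. Finally, $G_V\in\mathcal G$ implies $\rho(G_V^\pm,G_V)\le2Z+\beta$. □

The main result is the following.

**Theorem 3.1.** *Under the assumptions of Section 2.1 and $(S)$,*

$$\mathcal R_f(\hat f)\le C\,\frac{\sigma^2e^{C\kappa^2}}{\bar N}+\frac C{n^2}.\tag{3.4}$$

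*If $\bar N\ge Ce^{C\kappa^2}K$, the factor $e^{C\kappa^2}$ in (3.4) can be replaced by $e^{b_\lambda\kappa^2}$. Here $b_\lambda=(1+\lambda^2)(2\pi+\lambda)^2$, which tends to $4\pi^2$ as $\lambda\to0$.*

**Discussion 3.1.** For images with essentially different levels, [S] takes $K$ of order $\log n$. Then $\kappa$ is bounded by (2.3), and the main term of (3.4) is at most $C\sigma^2/N^*$. The constant is large when the contrast is low, and we make no claim about computational cost.

The gain from $\bar N$ can be much larger than a logarithm. Suppose that $\mathcal V$ contains the whole cube and that the level $a$ occupies a fixed fraction of the design points, in any arrangement. Then $\bar N\asymp n$, even if $N^*=K$.

The second result covers large $\kappa$ and needs only $(S_0)$. For comparison with (1.1), we recall the edge condition of [S], expressed through design points:

$(U.3)$ for each $U\in\mathcal U$ with $N_U\ge N^*$, the family $\mathcal V(U)$ contains either a window with $N_V\ge K$ and $p_V=0$, or a pure window with $N_V\ge\epsilon N_U$.

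**Theorem 3.2.** *Under the assumptions of Section 2.1 and $(S_0)$,*

$$\mathcal R_f(\check f)\le C\sigma^2\log n\,\min\Big\{\frac{1+\kappa^2}{N^*},\frac1K\Big\}+\frac C{n^2}.$$

*If, in addition, $(U.3)$ holds, $\Delta>4\tau$, and $f-a$ does not change sign, then $1/(\epsilon N^*)$ may be included in the minimum.*

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, there is an estimator, not using $N^*$, whose squared risk is at most $C\sigma^2\psi_C(N^*)+Cn^{-2}$.*

*Proof.* Let $b$ be the constant in the exponent of (3.4). If $e^{b\kappa^2}\le\log n$, use $\hat f$. Since $K\le N^*\le\bar N$, we have $e^{b\kappa^2}/\bar N\le\psi_b(N^*)$. Otherwise use $\check f$, and note that $(1+\kappa^2)\log n\le e^{(b+1)\kappa^2}$. □

**Remark 3.1.** In [S] the bound $n^\alpha$ is imposed on each $\mathcal V(U)$ separately. We impose it on the whole family, in order to control a window chosen from the data. The families constructed in [S] have polynomial total size. The sign restriction in the last part of Theorem 3.2 holds for all black-white images. Discussion 5.2 shows that it cannot simply be dropped.

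### 3.1. Proof of Theorem 3.1

Let $E_2$ be the event that $\rho(G_V^+,G_V)\le\eta/\sqrt{N_V}$ for all $V\in\mathcal V$. It depends only on $Y^+$, and $\boldsymbol P(E_2^c)\le n^{-r}$ by Proposition 3.3.

*Step 1: removing the dependence on the pilot.* Put $J^\circ=\{x:|x-a|<\mu\Delta/4\}$. Define $q_V^\circ$ and $W^\circ$ like $q_V$ and $\hat W$, with $J^\circ$ in place of $J$. These depend only on $Y^+$.

On $E_2$, apply (3.1) with $G=G_V^+$ and $G'=G_V$. Every significant atom lies at distance less than $C_0\eta\Delta/z=\mu\Delta/4$ from a value of $f$.

On $E_1$, (2.3) gives $J^\circ\subseteq J$. Conversely, on $E_1\cap E_2$, if a significant atom lies in $J$, the corresponding value of $f$ is at distance less than $\mu\Delta/4+\Delta/2+\tau\le\Delta$ from $a$. That value therefore equals $a$, and the atom lies in $J^\circ$. Hence $\hat W=W^\circ$ on $E_1\cap E_2$.

*Step 2: the quality of $W^\circ$.* We work on $E_2$. If $q_V^\circ>0$, the atom of $G_V$ nearest to the significant atom is within $\mu\Delta/2$ of $a$, so it is $a$. Since $C_0\eta/\sqrt{N_V}\le q_V^\circ/4$, the second inequality in (3.1) gives

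$$p_V\ge q_V^\circ/(2C_0).\tag{3.5}$$

Put $\Lambda=p_{W^\circ}\sqrt{N_{W^\circ}}$. There are three cases.

(a) Suppose $\sqrt{\bar N}\ge4C_0z$, and let $V$ attain $\bar N$ in (2.1). Then $C_0\eta/\sqrt{N_V}\le\mu p_V/16$. By (3.1) with $G=G_V$, the measure $G_V^+$ has an atom in $J^\circ$ with mass at least $p_V/(2C_0)\ge2z/\sqrt{N_V}$. This atom is significant. The definition of $W^\circ$ and (3.5) give $\Lambda\ge\sqrt{\bar N}/(4C_0^2)$.

(b) Suppose $\sqrt{\bar N}<4C_0z$ and some $q_V^\circ$ is positive. Then (3.5) gives $\Lambda\ge z/(2C_0)\ge\sqrt{\bar N}/(8C_0^2)$.

(c) In the remaining case, $W^\circ=U_0$. By $(U.2)$, this window shares at least $K$ points with a pure window. Also $N_{U_0}\le N^*\le\bar N$. Hence $\Lambda\ge K/\sqrt{\bar N}$.

By (2.3),

$$(4C_0z)^2\le C\ell\kappa^2e^{C\kappa^2}\le Ce^{C\kappa^2}K.$$

In case (c) we thus have $\bar N<Ce^{C\kappa^2}K$ and $\Lambda^2\ge ce^{-C\kappa^2}\bar N$. In the other two cases, $\Lambda^2\ge c\bar N$.

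*Step 3: the final estimate.* Let $D$ be the smaller of $\Delta$ and the distance from $a$ to the support of $G^-_{W^\circ}$. Consider the event $E_1\cap E_2$. If $D<\mu\Delta/4$, the nearest atom lies in $J$, so $|\hat f-a|\le D$. Otherwise $|\hat f-a|\le\Delta/2+\tau\le4D/\mu$. In both cases (3.1) yields

$$|\hat f-a|\le\frac{4C_0\Delta}{\mu\,p_{W^\circ}}\,\rho(G^-_{W^\circ},G_{W^\circ}).$$

Given $Y^+$, the window $W^\circ$ is fixed and the law of $Y^-$ is unchanged. By Proposition 3.3, on $E_2$ the conditional $L^r$ norm of the right side is at most $C\Delta B_-/\Lambda$. Moreover, $\Delta^2B_-^2=b_\lambda\sigma^2e^{b_\lambda\kappa^2}$.

The complement of $E_1\cap E_2$ contributes at most $2^{r+1}n^{-r}$ to $\boldsymbol E|\hat f-a|^r$. Both assertions now follow from Step 2. □

### 3.2. Proof of Theorem 3.2

The left side of (2.4) is a noncentral chi-square variable $Z$, with $m=N_U-1$ degrees of freedom and noncentrality $B_U=\sigma^{-2}\sum_U(f_i-\bar f_U)^2$. By Birgé (2001, Lemma 8.1), each of the two inequalities

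$$-2\sqrt{(m+2B_U)\ell}\le Z-m-B_U\le2\sqrt{(m+2B_U)\ell}+2\ell$$

fails with probability at most $e^{-\ell}$. We work on the event where $E_1$ holds and these inequalities hold for all $U\in\mathcal U$. Its complement has probability at most $3n^{-r}$ and accounts for the term $Cn^{-2}$.

Every pure window in $\mathcal U$ is accepted, so $N:=N_{\hat U}\ge N^*$. Proposition 3.1 gives $|\check f-a|\le2\tau$. This proves the bound involving $K$. It also proves the bound involving $N^*$ if $N<4K/\mu^2$.

Suppose then that $N\ge4K/\mu^2$, and put $b=|\bar f_{\hat U}-a|$. Since $\hat U\in\mathcal V(\hat U)$, we have $|\check f-\bar f_{\hat U}|\le2s_{\hat U}\le\mu\tau$. Hence $b\le(2+\mu)\tau\le(1-\mu/4)\Delta$.

Condition $(S_0)$ gives $(f_i-a)^2\ge\Delta|f_i-a|$. Averaging over $\hat U$ yields $\sigma^2B_{\hat U}/N+b^2\ge\Delta b$, and therefore

$$b\le\frac{4\sigma^2B_{\hat U}}{\mu\Delta N}.$$

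Combining (2.4) with the lower chi-square bound gives

$$B_{\hat U}\le1+4\sqrt{N\ell}+2\ell+2\sqrt{2B_{\hat U}\ell},$$

so $B_{\hat U}\le C(\sqrt{N\ell}+\ell)$. Since $\kappa\sqrt{\ell/N}\le1$ by (2.3),

$$|\check f-a|\le b+2s_{\hat U}\le C\sigma(1+\kappa)\sqrt{\ell/N}.$$

For the last assertion, let $V\in\mathcal V(\hat U)$ have $N_V\ge K$. Then $|\bar f_V-a|\le2s_V+2\tau<\Delta$. As $f-a$ has constant sign, this excludes $p_V=0$. Thus $(U.3)$ supplies a pure $V\in\mathcal V(\hat U)$ with $N_V\ge\epsilon N^*$, and for this window $|\check f-a|\le2s_V$. □

## 4. The case of an equidistant design

Let $d\ge2$, let $n^{1/d}$ be an integer, and take the design $n^{-1/d}\mathbb Z^d\cap(0,1]^d$. Let $x^0$ be a design point at distance more than $R_0$ from the boundary of the cube. We identify windows with the sets of design points they contain.

### 4.1. An example of the set of windows

Put $h_R=C_dK/(nR^{d-1})$. Let $\mathcal U$ consist of the truncated balls

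$$U(u,R)=\{x:|x-x^0|\le R,\ \langle u,x-x^0\rangle\le h_R\},\qquad|u|=1,\quad h_R\le R\le R_0.$$

Let $\mathcal V$ consist of their pairwise intersections and all nonempty boxes with sides parallel to the axes. Half-spaces cut out $O(n^{d+1})$ subsets of the design, and balls centred at $x^0$ cut out at most $n$. So $\alpha=2d+5$ is admissible for large $n$.

**Lemma 4.1.** *If $C_d$ is large enough in terms of $d$, then $(U.2)$ holds.*

*Proof.* By the theorem of van der Corput (1936), a bounded symmetric convex set of volume greater than $2^dK/n$ contains $K$ pairs $\pm y$ of nonzero points of $n^{-1/d}\mathbb Z^d$. For large $C_d$ this applies to $\{y:|y|\le R,\ |\langle u,y\rangle|\le h_R\}$.

Let $R\le R'$. In each pair, one point satisfies $\langle u',y\rangle\le0$. For that point, $x^0+y\in U(u,R)\cap U(u',R')$. □

### 4.2. The accuracy of estimation near an edge

**Corollary 4.1.** *Fix $\sigma,\Delta,R_0,L>0$ and $\gamma\in(1,2]$, and take $K=\lceil32\kappa^2\ell\rceil$. Suppose that $(S)$ holds and that, for some unit vector $u$, we have $f=a$ on*

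$$\{x:|x-x^0|\le R_0,\ \langle u,x-x^0\rangle\le h-L|x-x^0|^\gamma\}.\tag{4.1}$$

*If $h\ge C(\log n/n)^{\gamma/(\gamma+d-1)}$, then $\mathcal R_f(\hat f)\le C/n$ for all large $n$. Here $C$ depends also on $d$ and the fixed parameters.*

*Proof.* Condition (2.2) holds with $\mu=1$. For $R=(K/n)^{1/(\gamma+d-1)}$ we have $h_R=C_dR^\gamma$, so $U(u,R)\in\mathcal U$ for large $n$. This window is pure if $h\ge(C_d+L)R^\gamma$.

Choose a fixed $R_1\le R_0$ with $LR_1^\gamma\le R_1/4$. The set (4.1) contains the ball with centre $x^0-R_1u/2$ and radius $R_1/4$. Hence it contains a box with at least $cn$ design points. Thus $\bar N\ge cn$, and Theorem 3.1 applies. □

**Discussion 4.1.** A boundary fragment with a $\gamma$-Hölder edge satisfies (4.1), with $h$ the distance from $x^0$ to the tangent above it. For $d=2$, Theorem 4.1 and Proposition 4.2 of [S] assume $(U.3)$ and state a squared risk of order $n^{-1/2}\log n$ at distance $(\log^2n/n)^{\gamma/(\gamma+1)}$.

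## 5. Rate-optimality

Let $\mathcal F$ be the class of images which satisfy $(S)$ and $|f(x^0)|\le1$ and have a pure window in $\mathcal U$. We call $(\mathcal U,\mathcal V)$ *admissible* if it satisfies $(U.1)$, $(U.2)$ and $\#\mathcal V\le n^\alpha$.

**Theorem 5.1.** *Let the design points be distinct and different from $x^0$. Let $\sigma\le1$, let (2.2) hold, let $N$ be an integer, and let $n$ be large enough in terms of $\alpha$.*

*(a) If $K\le N\le n/32$, there is an admissible pair for which*

$$\inf_{\tilde f}\ \sup_{f\in\mathcal F:\,N^*\ge N}\mathcal R_f(\tilde f)\ge c\sigma^2\psi_c(N).$$

*If also $K\le\min\{\sqrt n,\ c\kappa^4\log n\}$, the supremum may be restricted to images satisfying $(U.3)$ with $\epsilon=1$.*

*(b) If $\kappa\ge1$ and $e^{4\pi^2\kappa^2}K\le N\le cn/\kappa^2$, there is an admissible pair for which*

$$\inf_{\tilde f}\ \sup_{f\in\mathcal F:\,\bar N\ge N}\mathcal R_f(\tilde f)\ge c\,\frac{\sigma^2e^{(4\pi^2-\lambda)\kappa^2}}{N}.$$

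The proof is given in the Appendix.

**Discussion 5.1.** Let $n^{-1/2}\le\sigma\le1$, so that the terms $Cn^{-2}$ are absorbed. Part (a) matches Corollary 3.1 up to a constant factor when $\kappa$ is bounded, and also when $\kappa^2\ge C\log\log n$. Between these ranges the two bounds differ in the constant in the exponent.

In particular, as $n\to\infty$, the rate of the ideal window is attainable for all admissible families exactly when $\kappa$ stays bounded. Since $\lambda$ is arbitrary, part (b) shows that the constant $4\pi^2$ in Theorem 3.1 is sharp.

**Discussion 5.2.** Take $\kappa^2=\log n$, $\sigma=1/\kappa$, $K\asymp\log^2n$ and $N\asymp\sqrt n$. The images used in part (a) then have all their levels in $[-1,1]$ and satisfy $(U.3)$ with $\epsilon=1$. For $d\ge2$ they can be extended off the design so that the level sets are connected. Yet the minimax risk is at least $c\sigma^2\log^2n/N$.

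So (1.1) cannot hold in full generality for images with many levels and low contrast. The proof in [S] applies a test for two homogeneous subwindows to a subwindow which may mix levels on both sides of $a$.

## Appendix. Proof of Theorem 5.1

We measure levels in units of $\sigma$, so that the noise is standard and $\Delta=1/\kappa$. Each bound uses two priors, indexed by $h=0,1$, under which $f(x^0)=a_h$, with $a_0=0$ and $a_1=t$. If the resulting laws of the data are at total variation distance at most $1/2$, every estimator has mean absolute error at least $t/4$ under one of the priors.

Let $\phi$ be the standard normal density, $\phi_b=\phi(\cdot-b)$, and $\chi^2(g,g')=\int(g-g')^2/g'$. For a finitely supported signed measure $\nu$,

$$\int\frac{(\nu*\phi)^2}{\phi_b}=\iint e^{(x-b)(y-b)}d\nu(x)d\nu(y)=\sum_{j\ge0}\frac1{j!}\Big(\int(x-b)^jd\nu\Big)^2.\tag{A.1}$$

### Part (a)

If $\kappa\le32$, take a single window with $N$ points. Let $f=a_h$ on it and $f=-\Delta$ elsewhere, with $t=N^{-1/2}$. This gives the bound $c/N$, which suffices.

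Let now $\kappa>32$. We combine moment matching, as in Lepski, Nemirovski and Spokoiny (1999), with a random covering argument in the spirit of Wyner (1975). Put

$$D=4\Delta,\qquad k=\lfloor1/(16D^2)\rfloor\ge4,\qquad t^2=c_1\psi_{1/256}(N),$$

with a small constant $c_1$. The constants $C$ below do not depend on $c_1$. By (2.3), $t^2\le c_1\Delta^2$. Let

$$S=\{\pm D/2,\ \pm3D/2\}\cup\{jD:1\le|j|\le k\}.$$

Both $S\cup\{0\}$ and $S\cup\{t\}$ have gaps at least $\Delta$.

**Lemma A.1.** *For $\theta\in\{0,t\}$ and $h\in\{0,1\}$ there is a probability measure $G_h^\theta$ on $S\cup\{a_h\}$, with mass at least $1/2$ at $a_h$, such that the densities $g_h^\theta=G_h^\theta*\phi$ satisfy*

$$\chi^2(g_1^\theta,g_0^\theta)\le Ct^2e^{-\kappa^2/256},\tag{A.2}$$

$$\chi^2(\phi_{a_h},g_h^\theta)\le2(\theta-a_h)^2+Ct^2D^2.\tag{A.3}$$

*Proof.* Define

$$\Pi_0(y)=\prod_{j=1}^k\Big(1-\frac{y^2}{j^2}\Big),\qquad\Pi_1(y)=(1-4y^2)\Big(1-\frac{4y^2}9\Big),$$

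and $P(x)=x(x-t)\Pi_0(x/D)\Pi_1(x/D)$. Let $\nu$ give the weight $w_x=t/P'(x)$ to each of the $2k+6$ zeros $x$ of $P$. This is a multiple of a divided difference, so it annihilates polynomials of degree at most $2k+4$. We have $w_0=-1$ and $w_t\ge1$.

For integers $1\le j\le k$,

$$|\Pi_0'(j)|=\frac{(k+j)!\,(k-j)!}{j\,(k!)^2}\ge\frac{e^{j^2/(2k)}}j,\qquad|\Pi_1(j)|\ge cj^4.$$

At $y=1/2$ and $y=3/2$, the sine product gives $|\Pi_0(y)|\ge1/(\pi y)$, and $\Pi_1'(y)\ne0$. Since $2kD^2\le1/8$, it follows that

$$|w_s|\le C(t/D)\,|s/D|^{-5}e^{-8s^2},\qquad s\in S.\tag{A.4}$$

Let $\nu^+$ and $\nu^-$ be the positive and negative parts of the restriction of $\nu$ to $S$. Choose a nonnegative point mass $\pi_\theta$ at $D$ or $-D$ such that $\int(x-\theta)\,d(\delta_0+\nu^-+\pi_\theta)=0$. By (A.4), its mass is at most $Ct/D$. Set

$$G_0^\theta=\frac{\delta_0+\nu^-+\pi_\theta}Z,\qquad G_1^\theta=\frac{w_t\delta_t+\nu^++\pi_\theta}Z.$$

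The normalizing constant $Z$ is the same in both, because $\nu$ has total mass zero. For small $c_1$ it lies in $[1,2]$, so $w_t\le2$ and $G_h^\theta(\{a_h\})\ge1/2$. In particular $g_h^\theta\ge\phi_{a_h}/2$. Both measures have mean $\theta$, and their masses on $S$ obey the bound (A.4).

To prove (A.2), note that $G_1^\theta-G_0^\theta=\nu/Z$. The moments of $\nu$ of order $j\le2k$ vanish, and the others are at most $C(t/D)(kD)^j$ in absolute value. For $j>2k$,

$$(kD)^{2j}/j!\le(ekD^2/2)^j\le e^{-2j}.$$

Thus (A.1) gives the bound $C(t/D)^2e^{-4k}$. As $k\ge\kappa^2/512$, this implies (A.2).

For (A.3), apply (A.1) to $G_h^\theta-\delta_{a_h}$ with $b=a_h$. The first moment is $\theta-a_h$. We have $|s-a_h|\le2|s|$ on $S$, and $(2|s|)^m\le\sqrt{m!}\,2^{-m/2}e^{4s^2}$ for all integers $m\ge0$. Taking $m=j-2$ and using (A.4), we see that the moment of order $j\ge2$ is at most $CtD\sqrt{j!}\,2^{-j/2}$ in absolute value. Summation gives (A.3). □

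*The windows.* Put $\beta=\min\{\alpha,1\}/4$ and $M=\lfloor n^\beta\rfloor$. Let $b=K$ if $K\le\min\{\sqrt n,c_1\kappa^4\log n\}$, and $b=0$ otherwise. For large $n$ we can choose the following disjoint sets of design points:

- a set $\Gamma$ of size $8K$;
- sets $\Gamma_0,\Gamma_1$ of size $4N$;
- blocks $B_{h,j}$ of size $b$, for $h=0,1$ and $1\le j\le M$.

The window $U_{h,j}$ consists of $x^0$, the block $B_{h,j}$, and a random subset of $\Gamma\cup\Gamma_h$. Points are included with probability $1/2$, independently over points and windows. These windows form $\mathcal U$. The family $\mathcal V$ consists of their pairwise intersections and the nonempty blocks, so $\#\mathcal V\le n^\alpha$.

By Hoeffding's inequality, two given windows share fewer than $K$ points of $\Gamma$ with probability at most $e^{-K/4}$. A given window has fewer than $N$ points with probability at most $e^{-N/2}$. By (2.3) and a union bound, with probability tending to one the pair is admissible and all windows in $\mathcal U$ have at least $N$ points.

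*The priors.* Let $Q_h$ be the law of the data when the $f_i$ are drawn independently as follows: from $G_h^0$ on $\Gamma\cup\Gamma_0$, from $G_h^t$ on $\Gamma_1$, uniformly from $\{\pm D\}$ on the blocks, and $f_i=D$ elsewhere. By (A.2),

$$\chi^2(Q_1,Q_0)\le\exp\big(CNt^2e^{-\kappa^2/256}\big)-1\le e^{Cc_1}-1.\tag{A.5}$$

The prior with index $h$ chooses $j$ uniformly and modifies this scheme in two places. On $U_{h,j}$ it sets $f=a_h$. On $(\Gamma\cup\Gamma_h)\setminus U_{h,j}$ it replaces each law $G$ by the probability measure $2G-\delta_{a_h}$. Let $P_{h,j}$ be the law of the data given $j$, and let $P_h$ be the average over $j$.

These images belong to $\mathcal F$ and have $N^*\ge N$. If $b=K$, every window of $\mathcal U$ other than the pure window $U_{h,j}$ contains a block $V$ with $p_V=0$. So $(U.3)$ holds with $\epsilon=1$.

*Closeness of $P_h$ and $Q_h$.* Write $dP_{h,j}/dQ_h=L_jL_j'$, where $L_j$ involves the observations in $\Gamma\cup\Gamma_h$ and $L_j'$ those in $B_{h,j}$. The average of $L_j$ over the random window is one. Different windows are independent, and different blocks are disjoint. So for $j\ne j'$, the integral $\int L_jL_j'L_{j'}L_{j'}'\,dQ_h$ has expectation one over the windows.

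For the diagonal terms, note that $\phi_{a_h}$ and $2g-\phi_{a_h}$ have the same chi-square divergence from any density $g$. By (A.3), this divergence is at most $Ct^2$ at a point of $\Gamma$, and at most $Ct^2D^2$ at a point of $\Gamma_h$. At a point of a block, the reference density satisfies $(\phi_D+\phi_{-D})/2\ge\phi/2$, and (A.1) gives the bound $C(t^2+D^4)$. Hence, for small $c_1$,

$$\int(L_jL_j')^2dQ_h\le\exp\{C(Kt^2+Nt^2D^2+bD^4)\}\le n^{\beta/2}.$$

The expectation of $\chi^2(P_h,Q_h)$ over the windows is therefore at most $n^{\beta/2}/M$, which tends to zero.

By Markov's inequality and (A.5), some choice of windows has all the properties above and makes the total variation distance between $P_0$ and $P_1$ at most $1/2$. This proves (a).

### Part (b)

We use discretized Gaussian laws on two shifted lattices; compare the lower bound of Moitra and Valiant (2010). Let $\phi^{(s)}$ be the $\mathcal N(0,s^2)$ density. Fix $s\ge1$ such that $v^2=s^2/(1+s^2)$ satisfies $4\pi^2v^2\ge4\pi^2-\lambda/2$. By Poisson summation,

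$$\Theta_v(x):=\Delta\sum_{j\in\mathbb Z}\phi^{(v)}(x+j\Delta)=1+2\sum_{j\ge1}e^{-2\pi^2j^2v^2\kappa^2}\cos(2\pi j\kappa x),$$

and likewise for $\Theta_s$. Both functions take values in $[1/2,2]$.

Let $G_\theta$ give mass $\Delta\phi^{(s)}(x)/\Theta_s(\theta)$ to each $x\in\theta+\Delta\mathbb Z$. Completing the square gives

$$g_\theta(y):=(G_\theta*\phi)(y)=\phi^{(\sqrt{1+s^2})}(y)\,\frac{\Theta_v(\theta-v^2y)}{\Theta_s(\theta)}.$$

Consequently $|\partial_\theta\log g_\theta|\le C\kappa e^{-2\pi^2v^2\kappa^2}$.

Take $t^2=c_1e^{(4\pi^2-\lambda)\kappa^2}/N$ with small $c_1$. Then $Kt^2\le c_1$, and $t\le\Delta$ by (2.3). It follows that

$$\chi^2(g_t,g_0)\le Cc_1\kappa^2e^{-\lambda\kappa^2/2}/N,\qquad G_{a_h}(\{a_h\})\ge p:=c/\kappa.$$

Let $\mathcal U=\{U\}$ and $\mathcal V=\{U,W\}$. Here $U$ consists of $x^0$ and $K$ design points, and $W$ consists of $m=\lceil400N/p^2\rceil$ other design points. The bound $N\le cn/\kappa^2$ leaves room for them. Under prior $h$, set $f=a_h$ on $U$, draw the values on $W$ independently from $G_{a_h}$, and give all other points a level $L$ which does not depend on $h$. The two laws of the data have chi-square divergence at most

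$$\exp\big(c_1+Cc_1\kappa^4e^{-\lambda\kappa^2/2}\big)-1\le e^{Cc_1}-1.$$

By Chebyshev's inequality, $p_W\ge p/2$ with probability at least $0.99$. For large $L$, all values drawn are below $L-\Delta$ with probability at least $0.99$. Condition each prior on these two events. This changes each law by at most $0.02$ in total variation. The resulting images belong to $\mathcal F$ and have $\bar N\ge p^2m/4\ge N$. For small $c_1$ the two laws remain within distance $1/2$, which proves (b). □

## References

[S] Spokoiny, V.G. Image denoising: pointwise adaptive approach. Preprint, Weierstrass Institute, Berlin.

Birgé, L. (2001). An alternative point of view on Lepski's method. *IMS Lecture Notes Monogr. Ser.* **36** 113–133.

Chatterjee, S. (2024). Minmax trend filtering: generalizations of total variation denoising via a local minmax/maxmin formula. arXiv:2410.03041.

van der Corput, J.G. (1936). Verallgemeinerung einer Mordellschen Beweismethode in der Geometrie der Zahlen, II. *Acta Arith.* **2** 145–146.

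Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* **14** 1150–1190.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6** 135–170.

Haraux, A. (1989). Séries lacunaires et contrôle semi-interne des vibrations d'une plaque rectangulaire. *J. Math. Pures Appl.* **68** 457–465.

Ingham, A.E. (1936). Some trigonometrical inequalities with applications to the theory of series. *Math. Z.* **41** 367–379.

Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, no. 3.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

Moitra, A. (2015). Super-resolution, extremal functions and the condition number of Vandermonde matrices. *Proc. 47th STOC*.

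Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. *Proc. 51st FOCS*.

Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* **1738**. Springer, Berlin.

Polzehl, J. and Spokoiny, V. (2003). Image denoising: pointwise adaptive approach. *Ann. Statist.* **31** 30–57.

Qiao, M., Guruganesh, G., Rawat, A.S., Dubey, A. and Zaheer, M. (2022). A Fourier approach to mixture learning. arXiv:2210.02415.

Spokoiny, V. and Vial, C. (2009). Parameter tuning in pointwise adaptation using a propagation approach. *Ann. Statist.* **37** 2783–2807.

Wyner, A.D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21** 163–179.

Zhang, T. (2026). Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270.
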